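# Near-Linear Speedup over Unknown Time-Varying Directed Networks for Convex Finite Sums with Enough Shuffled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex average of $N=nm$ smooth convex functions on $\mathbb R^p$, with condition number $Q$. Each of $n$ synchronized nodes with distinct identifiers stores $m$ of the functions and evaluates one gradient per round. The network is directed, time-varying and unknown to the nodes, and the union of any $\tau$ consecutive graphs is strongly connected. We assume that the data, or a known constant fraction of them, are shuffled once, independently of the network.

We show that if $m\ge\tau n$, then relative accuracy $\epsilon$ is reached with probability $1-\delta$ in $\frac1n(N+\sqrt{NQ})\log\frac1\epsilon$ rounds, up to a factor that is polylogarithmic in $N$ and subpolynomial in $pQ\log(1/\epsilon)/\delta$. Up to this factor, this is a linear speedup over the optimal serial method at every condition number. Messages carry $n$ vectors plus a logarithmic number, and only a logarithmic number if the graphs are known in advance. We also show that the order of the threshold $\tau n$ is necessary, and that the result fails by a polynomial factor if the network may depend on the shuffle.

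## I. Introduction

We consider the problem

$$\text{P1:}\qquad \min_{x\in\mathbb R^p}F(x):=\frac1N\sum_{j=1}^Nf_j(x),\qquad N=nm,$$

where each of $n\ge2$ nodes stores $m$ components. For convex components, the optimal number of gradient evaluations on one machine is $N+\sqrt{NQ}$, up to logarithms [3], [4]. A decentralized method has a *linear speedup* if it needs $n$ times fewer rounds.

Xin, Khan and Kar [1] proved that GT-SAGA and GT-SVRG have a linear speedup when $m\gg Q^2(1-\sigma)^{-2}$, where $1-\sigma$ is the spectral gap of a fixed doubly stochastic matrix. This condition excludes ill-conditioned problems, including the regime $Q\asymp N$ of their experimental comparisons. They also suggested an extension to time-varying networks. This raises a question: how much data must a node hold for a linear speedup at every condition number and over every network?

For convex components and shuffled data, we show that the answer is $m\asymp\tau n$, up to a subpolynomial loss in the speedup. The obstacle is that no node can act as a coordinator. Already on a directed ring, a reply takes $n$ rounds. A fast computation has to move with the flow of information, and it then cannot return to samples it has used. Sampling with replacement is thus unavailable, and the usual variance-reduced estimators become biased.

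*Related work:* Accelerated decentralized variance reduction is developed in [5]–[7] for static networks and in [8] for time-varying ones. These methods allow any placement of the data. They pay $\sqrt Q$ times a network factor in communication, which the lower bounds of [9], [10] show to be unavoidable in their black-box models.

Random placement is exploited by Lee, Lin, Ma and Yang [11]. Their accelerated method takes about $m+\sqrt{mQ}$ sequential gradient evaluations and stores a second, resampled data set to keep its estimator unbiased. Shamir [12] dispenses with that data set for least squares. For general losses, he notes that his argument reaches only condition numbers of about $\sqrt N$.

We build on several known ideas: SVRG [2], the pull toward a snapshot in Katyusha [3], nested snapshots [13], gradient sliding [14], cross-fitting [15], the accelerated proximal point method [16], rounding to a randomly shifted grid [17], [18], flooding in dynamic networks [19], and ball growing [20].

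*Main contributions:*

1. We describe RELAY-VR, in which competing copies of the solver state travel through an unknown network, and at least one always survives.
2. We give a high-accuracy solver that reads its mini-batches without replacement from one shuffle. It applies to general regularized convex losses with condition number up to $N$ divided by a subpolynomial factor.
3. We prove near-linear speedup for every $Q$ under Assumptions 1–3 below, provided that $m\ge\tau n$.
4. We show that neither the order of this threshold nor the independence between the network and the shuffle can be dropped.

*Outline of the paper:* Section II develops the algorithm and Section III states the results. Section IV analyzes the solver, Section V proves the upper bound, and Section VI proves the lower bounds. Section VII concludes.

*Basic notation:* The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, and $\log$ has base two. The minimizer of $F$ is $x^*$ and the common starting point is $x^0$. A point $x$ is *$\epsilon$-optimal* if $\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2$.

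## II. Algorithm Development

In round $t$, each node queries at most one of its own components, performs exact arithmetic, and broadcasts one message to its out-neighbors in a directed graph $\mathcal G^t$. The nodes have identifiers $1,\dots,n$ and a common clock. They know $n$, $m$ and the constants $L,\mu,\tau,\rho$ of Section III, but not the graphs. The first $\rho m$ storage positions of a node form its *reserve*, which holds shuffled data.

### A. The subproblem solver

Given a center $y$ and a parameter $\lambda>0$, let

$$h_j(x)=f_j(x)+\tfrac\lambda2\|x-y\|^2,\qquad \Lambda=L+\lambda,\qquad \kappa=\Lambda/\lambda .$$

Let $H_S$ be the average of the $h_j$ over $S\subseteq[N]$. Write $H=H_{[N]}$, and let $\operatorname{prox}(y)$ be the minimizer of $H$.

The solver reads a *stream* of distinct indices. The primitive $\mathrm{DIFF}(b;x,x')$ reads the next batch $B$ of the stream and returns $\nabla H_B(x)-\nabla H_B(x')$. The size $|B|\ge b$ depends only on $b$. For an integer $d\ge1$, set

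$$k=\lceil\log(170\cdot2^d\sqrt\kappa)\rceil,\qquad \theta=\frac1k,\qquad a_\ell=\frac{(2-2\theta)^\ell}{\lambda\sqrt{32\kappa}},\qquad b_\ell=k^24^{\ell-1}.$$

**Algorithm 1: $\mathrm{STEP}_\ell(A,x,z,g)$.** Put $A^+=A+a_\ell$ and return $(x^+,z^+)$, computed as follows.

- If $\ell=0$:
$$v=\frac{Ax+a_0z}{A^+},\quad \hat g=g+\mathrm{DIFF}(1;v,x),\quad z^+=z-a_0\hat g,\quad x^+=\frac{Ax+a_0z^+}{A^+}.$$
- If $\ell\ge1$, with $a=a_{\ell-1}$:
  1. $(x',z')=\mathrm{STEP}_{\ell-1}(A,x,z,g)$.
  2. $g'=g+\mathrm{DIFF}(b_\ell;x',x)$.
  3. $(x'',z'')=\mathrm{STEP}_{\ell-1}(A+a,x',z',g')$.
  4. $x^+=[\theta Ax+(1-\theta)(A+2a)x'']/A^+$ and $z^+=\theta z+(1-\theta)z''$.

The network will deliver a batch in time proportional to $\sqrt b$. Over one call of $\mathrm{STEP}_k$, the requested sizes satisfy

$$\sum\sqrt b=2^k+\sum_{\ell=1}^k2^{k-\ell}k2^{\ell-1}\le k^22^k.\tag{1}$$

Our analysis controls the output of STEP only on components that it has not read. A full gradient at that output is therefore not a safe basis for a restart. Instead, we run two copies of the solver and evaluate the components read by each copy at the output of the other.

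**Algorithm 2: $\mathrm{SOLVE}_i(y)$.** If $i=0$, return $y$. Otherwise:

1. Run $\mathrm{SOLVE}_{i-1}(y)$ twice, on consecutive segments of the stream. Let $x,x'$ be the outputs and $U,U'$ the sets read. Put $P=[N]\setminus(U\cup U')$ and $\omega=|U|/N$.
2. In one *pass* over the data, compute
$$g=\nabla H_P(x)+\omega\big[\nabla H_{U'}(x)-\nabla H_P(x)\big]+\omega\big[\nabla H_U(x')-\nabla H_P(x')\big].\tag{2}$$
The last two terms are absent when $i=1$.
3. Return the first output of $\mathrm{STEP}_k(1/\lambda,x,x,g)$.

If $x=x'$, then (2) equals $\nabla H(x)$.

### B. Relaying the solver through the network

A *candidate* is a node holding a state of the solver. A state includes the list of storage positions read to produce it. Initially every node is a candidate. During a run of $\mathrm{SOLVE}_d$, each node takes its reserve positions in order and never takes one twice.

**Algorithm 3: a stage, implementing $\mathrm{DIFF}(b;\cdot,\cdot)$.** If $b\le\tau$, each candidate uses its own next $b$ reserve positions, which takes $2b$ rounds. Otherwise, put

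$$\beta=\sqrt{b/N},\qquad r=\lceil n\beta/2\rceil,\qquad w=\lceil2m\beta\rceil,\qquad J=\lfloor\log n\rfloor+1 .$$

Each candidate issues a *request*, consisting of its identifier and its state. A node *follows* the request with the smallest identifier that it has issued or heard in this stage. It rebroadcasts that request in every round. The stage consists of $J$ phases, each as follows.

1. For $2w$ rounds, each node that followed a request at the start of the phase computes a *packet* for it. The packet is the sum of the requested gradient differences over the node's next $w$ reserve positions, labeled with these positions.
2. For $2r\tau$ rounds, each node attaches to its request all packets of this phase that it holds for that request. It discards all other packets.
3. A node now holding at least $r$ packets *completes*. It forms the batch from the $r$ packets whose authors have the smallest identifiers, and stores the advanced state.

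The nodes that completed in some phase, each with its first advanced state, are the new candidates.

To perform a pass, the candidates first flood their states for $\tau n$ rounds, with the smallest identifier prevailing. We call this an *agreement*. Each node then computes its share of the sum (2) in $2m$ rounds, and the shares are flooded for $\tau n$ rounds.

### C. The outer loop

For $\epsilon,\delta\in(0,\frac12]$, define

$$\chi=\ln\frac{8Q^3}{\epsilon\delta},\qquad d=\Big\lceil\sqrt{2\log(12\chi pQ^2/\delta)}\Big\rceil,\qquad \Theta=\frac{3060\,J\,4^d}{\rho}\big\lceil\log(170\cdot2^d\sqrt N)\big\rceil^2 .$$

**Algorithm 4: RELAY-VR.** If $N<2\Theta^2$, run Nesterov's method [22] with one pass per gradient. Otherwise, set

$$\lambda=\max\{\mu,\,2L\Theta^2/N\},\qquad q=\sqrt{\mu/(\lambda+\mu)},\qquad K=\lceil2\chi/q\rceil .$$

Compute $\Gamma_0=\|\nabla F(x^0)\|/\mu$ by one pass, and stop if it is zero. Put $\Gamma_s^2=(1-q/2)^s\Gamma_0^2$ and $z^0=x^0$. For $s=0,\dots,K-1$:

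1. $y^s=(x^s+qz^s)/(1+q)$.
2. Run $\mathrm{SOLVE}_d(y^s)$ followed by an agreement, and round the result to the nearest point $x^{s+1}$ of the grid $\eta_s(\mathbb Z^p+u_s)$. Here $\eta_s=\Gamma_s\sqrt{6q/p}$. Node 1 draws $u_s$ uniformly from $[0,1)^p$ and floods it during the agreement.
3. $z^{s+1}=(1-q)z^s+qy^s+(x^{s+1}-y^s)/q$.

Every node outputs $x^K$. With high probability, the rounding erases all dependence on the shuffle, so the same reserve can serve every outer iteration.

## III. Main Results

**Assumption 1.** Each $f_j$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $Q=L/\mu$.

**Assumption 2.** For some $\rho\in(0,1]$ with $\rho m$ an integer, the $\rho N$ reserve positions, listed in a fixed order, hold a uniformly random sequence of distinct components. The other components are placed arbitrarily, so that each node holds $m$ in total.

**Assumption 3.** The sequence $\{\mathcal G^t\}$ is fixed before the placement is drawn. The union of any $\tau$ consecutive graphs is strongly connected.

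The case $\rho=1$ is a uniform shuffle. It covers i.i.d. data, by conditioning on the unordered sample. The connectivity condition is the standard one for time-varying directed networks [21]. No weight matrix is needed.

**Theorem 1 (Near-linear speedup).** *Let Assumptions 1–3 hold and let $m\ge\tau n$. Let $\epsilon,\delta\in(0,\frac12]$ and $Z=pQ\log(1/\epsilon)/\delta$. For an absolute constant $C$, RELAY-VR stops after at most*

$$\frac{N+\rho^{-1}\sqrt{NQ}}{n}\,\log\frac1\epsilon\;\cdot\;(\log N)^3\,2^{C\sqrt{\log Z}}$$

*rounds. With probability at least $1-\delta$, all nodes output the same $\epsilon$-optimal point.*

*Each message contains at most $n+O(\log(NZ))$ vectors of $\mathbb R^p$, together with integer labels. If the graphs are known in advance, as for a known static directed graph, then $O(\log(NZ))$ vectors suffice.*

**Theorem 2 (Necessity of the conditions).** *Let $n\ge8$, $Q\ge2$ and $\rho=1$. In each of the following cases, every randomized algorithm, with messages of any size, fails on some instance satisfying Assumptions 1 and 2. Failure means that, with probability at least $\frac12$, some node's output after $T$ rounds is not $\frac1{16}$-optimal.*

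1. *$T\le\tau(n-2)$, and the network is a fixed directed ring that is active once every $\tau$ rounds.*
2. *$T\le c\,\tau n\sqrt{Q/m}/\log(nQ)$, and the graphs satisfy the connectivity condition but are chosen after the instance and its placement. Here $c>0$ is an absolute constant, and $p$ is a sufficiently large polynomial in $n,\tau,Q$.*

**Remark 1 (Big data regime).** Since $n$ nodes make at most $nT$ queries in $T$ rounds, the serial lower bound of [4] shows that the leading factor in Theorem 1 is optimal for constant $\rho$ in high dimension. For bounded $Q$, a linear speedup means $O(m)$ rounds at constant accuracy. By Theorem 2(1), this requires $m=\Omega(\tau n)$.

**Remark 2 (Role of independence).** Take $\tau=\rho=1$, $m=n$, $Q=n^2$, constant $\epsilon$ and $\delta$, and $p$ polynomial in $n$. Theorem 1 gives $n^{1+o(1)}$ rounds. By Theorem 2(2), a network that sees the shuffle can force $\Omega(n^{3/2}/\log n)$ rounds.

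**Remark 3 (Comparison with related work).** The table lists guarantees on the static directed ring, where $1-\sigma\asymp n^{-2}$. Logarithmic and subpolynomial factors are omitted, and methods designed for a server are charged $n$ rounds per aggregation.

| Method | Placement | Rounds | At $m=n$, $Q=n^2$ |
|---|---|---|---|
| GT-SAGA [1] | arbitrary | $m+Q^2n^4$ | $n^8$ |
| Mini-batch Katyusha [3] | arbitrary | $m+\sqrt{mQ/n}+n\sqrt Q$ | $n^2$ |
| DASVRG [11] | random, with extra copies | $(m+n)(1+\sqrt{Q/m})$ | $n^{3/2}$ |
| Theorem 1, for $m\ge n$ | random | $m+\sqrt{mQ/n}$ | $n$ |

The results of [1] also allow nonconvex components and unequal local sample sizes, which Theorem 1 does not cover.

## IV. Convergence Analysis: Sampling Without Replacement

### A. Preliminaries

A convex $\Lambda$-smooth function $h$ satisfies [22]

$$\|\nabla h(x)-\nabla h(v)\|^2\le2\Lambda\big[h(x)-h(v)-\langle\nabla h(v),x-v\rangle\big].\tag{3}$$

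For vectors $\gamma_j$, we write $\gamma_S$ for their average over $S$.

**Lemma 1.** *Let $\gamma_j$, $j\in P$, be fixed vectors. Let $S$ and $S'$ be possibly dependent random subsets of $P$, each uniformly distributed among the subsets of some fixed size at least $b$. Then $\mathbb E[\gamma_S-\gamma_{S'}]=0$ and*

$$\mathbb E\|\gamma_S-\gamma_{S'}\|^2\le\frac4b\cdot\frac1{|P|}\sum_{j\in P}\|\gamma_j\|^2 .$$

*Proof.* Both averages have mean $\gamma_P$. The variance of each is at most its value under sampling with replacement, and hence at most $\frac1{b|P|}\sum_j\|\gamma_j\|^2$. Now apply $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ to the centered averages. ∎

We measure progress on components that are never read. Let the stream be a uniformly random ordering of a set $P\subseteq[N]$. Let $R$ be the set of its last entries, of a fixed size at least $b_k$, and suppose that the reading stops before $R$. Define

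$$D(x,v)=H_R(x)-H_R(v)-\langle\nabla H_R(v),x-v\rangle,$$

$$V(x,v)=\frac1{2\Lambda|R|}\sum_{j\in R}\|\nabla h_j(x)-\nabla h_j(v)\|^2 .$$

By (3) and smoothness,

$$V(x,v)\le D(x,v),\qquad V(x,x')\le2V(x,v)+\Lambda\|x'-v\|^2.\tag{4}$$

Given the entries read so far, both the next batch and $R$ are uniform subsets of the unread indices. Let $x$ and $v$ be determined by the entries read so far, and put $\xi=\mathrm{DIFF}(b;v,x)-[\nabla H_R(v)-\nabla H_R(x)]$. For $b\le b_k$, Lemma 1 gives

$$\mathbb E[\xi\mid\text{entries read so far}]=0,\qquad \mathbb E\|\xi\|^2\le\frac{8\Lambda}b\,\mathbb EV(x,v).\tag{5}$$

### B. Auxiliary results

**Lemma 2.** *In this setting, fix $0\le\ell\le k$, $A\ge1/\lambda$ and vectors $x,z,g,u$. Define the random convex function $\phi(v)=D(v,x)+\langle g,v\rangle$ and*

$$\Psi(A',x',z')=A'[\phi(x')-\phi(u)]+\tfrac12\|z'-u\|^2 .$$

*Let $(x^+,z^+)=\mathrm{STEP}_\ell(A,x,z,g)$ and $\bar z=(A^+x^+-Ax)/a_\ell$. Then*

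$$\mathbb E\Big[\Psi(A^+,x^+,z^+)+\theta AV(x,x^+)+\tfrac\theta2\|z^+-z\|^2+\tfrac\theta2\|\bar z-z\|^2\Big]\le\mathbb E\,\Psi(A,x,z).\tag{6}$$

*Proof.* Write $\Psi$ and $\Psi^+$ for the initial and final values. Note that $\theta\le\frac16$ and $\Lambda a_0^2=\frac1{32\lambda}\le\frac A{32}$. We use induction on $\ell$.

*Base case.* Let $a=a_0$. We have $x^+-v=\frac a{A^+}(z^+-z)$, and also $A^+(x^+-v)=A(x-v)+a(z^+-v)$. Smoothness and convexity of $\phi$ at $v$ give

$$A^+\phi(x^+)\le A\phi(x)-AD(x,v)+a\phi(u)+a\langle\nabla\phi(v),z^+-u\rangle+\tfrac1{64}\|z^+-z\|^2 .$$

Here $\nabla\phi(v)=\hat g-\xi$, with $\xi$ as in (5) and $b=1$. The update of $z$ gives

$$a\langle\hat g,z^+-u\rangle=\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac12\|z^+-z\|^2 .$$

By (5) and Young's inequality,

$$-a\,\mathbb E\langle\xi,z^+-u\rangle=-a\,\mathbb E\langle\xi,z^+-z\rangle\le\tfrac18\mathbb E\|z^+-z\|^2+\tfrac A2\mathbb EV(x,v).$$

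Together with $V\le D$, these relations yield

$$\mathbb E\big[\Psi^++\tfrac A2V(x,v)+\tfrac{23}{64}\|z^+-z\|^2\big]\le\mathbb E\Psi .$$

By (4), $\theta AV(x,x^+)\le\frac A3V(x,v)+\frac1{192}\|z^+-z\|^2$. Since $\bar z=z^+$ and $\frac16+\frac1{192}<\frac{23}{64}$, inequality (6) follows.

*Induction step.* Let $a=a_{\ell-1}$, $\Psi'=\Psi(A+a,x',z')$ and $\Psi''=\Psi(A+2a,x'',z'')$. Let $\bar z'$ and $\bar z''$ be the vectors $\bar z$ of the two recursive calls. The first call gives

$$\mathbb E\big[\Psi'+\theta AV(x,x')+\tfrac\theta2\|z'-z\|^2+\tfrac\theta2\|\bar z'-z\|^2\big]\le\mathbb E\Psi.\tag{7}$$

Put $\xi=g'-\nabla\phi(x')$. Condition on all entries read before the second call. The rest of the stream is again uniformly ordered, so the induction hypothesis applies to that call. Its function is $\phi+\langle\xi,\cdot\rangle$, up to a constant. Dropping two nonnegative terms and taking total expectations, we obtain

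$$\mathbb E\big[\Psi''+a\langle\xi,\bar z''-u\rangle+\tfrac\theta2\|\bar z''-z'\|^2\big]\le\mathbb E\Psi'.\tag{8}$$

By (5), $\mathbb E\langle\xi,z'-u\rangle=0$. Moreover,

$$a|\langle\xi,\bar z''-z'\rangle|\le\tfrac\theta8\|\bar z''-z'\|^2+\tfrac{2a^2}\theta\|\xi\|^2 .$$

Since $a\le2^{\ell-1}a_0$ and $b_\ell=4^{\ell-1}/\theta^2$, inequality (5) gives $\frac{2a^2}\theta\mathbb E\|\xi\|^2\le\theta A\,\mathbb EV(x,x')$. Adding (7) and (8) therefore yields

$$\mathbb E\Big[\Psi''+\tfrac\theta2\big(\|\bar z'-z\|^2+\|z'-z\|^2+\tfrac34\|\bar z''-z'\|^2\big)\Big]\le\mathbb E\Psi .$$

The definition of $x^+$ gives $\bar z=\frac12(\bar z'+\bar z'')$, so

$$2(\bar z-z)=(\bar z'-z)+(z'-z)+(\bar z''-z').$$

By the Cauchy–Schwarz inequality, the weighted sum of three squares above is at least $4\|\bar z-z\|^2/(1+1+\frac43)=\frac65\|\bar z-z\|^2$. As $\frac65(1-\theta)\ge1$,

$$\mathbb E\big[\theta\Psi+(1-\theta)\Psi''+\tfrac\theta2\|\bar z-z\|^2\big]\le\mathbb E\Psi .$$

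Finally, expand $\phi$ around $x^+$ and the squared norm around $z^+$. This gives

$$\theta\Psi+(1-\theta)\Psi''\ge\Psi^++\theta AD(x,x^+)+\tfrac{\theta(1-\theta)}2\|z''-z\|^2 .$$

Since $D\ge V$ and $z^+-z=(1-\theta)(z''-z)$, inequality (6) follows. ∎

### C. Convergence of the subproblem solver

**Proposition 1.** *Let Assumption 1 hold, and let the stream be a uniformly random sequence of distinct indices in $[N]$. Suppose that $\mathrm{SOLVE}_d$ reads at most $N/2$ entries and that $\kappa\le N/(480\cdot2^d)$. Then, for every fixed $y$,*

$$\mathbb E\|\mathrm{SOLVE}_d(y)-\operatorname{prox}(y)\|^2\le\kappa\,2^{-d^2}\|y-\operatorname{prox}(y)\|^2 .$$

*Proof.* Extend the stream to a uniform ordering of $[N]$, and let $R$ be the set of its last $\lceil N/2\rceil$ entries. Put $u=\operatorname{prox}(y)$ and

$$\Delta_j(x)=h_j(x)-h_j(u)-\langle\nabla h_j(u),x-u\rangle\ge\tfrac\lambda2\|x-u\|^2 .$$

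Let $e_i$ be the expected average of $\Delta_j(\mathrm{SOLVE}_i(y))$ over the indices $j$ that this call does not read from the stream. We show that $e_i\le2^{-d}e_{i-1}$ for $1\le i\le d$.

We use the notation of Algorithm 2. The output $x$ is a function of the first segment of the stream alone, and $x'$ is the same function of the second segment alone. Each segment is a uniformly random sequence of distinct indices.

Put $\gamma_j=\nabla h_j(x)-\nabla h_j(u)$ and $\gamma'_j=\nabla h_j(x')-\nabla h_j(u)$. Let $\phi$ be as in Lemma 2, and let $\zeta=\nabla\phi(u)=g-\gamma_R$. Expression (2) vanishes when $x$ and $x'$ are both replaced by $u$. Hence

$$\zeta=(\gamma_P-\gamma_R)+\omega(\gamma_{U'}-\gamma_P)+\omega(\gamma'_U-\gamma'_P).$$

Given the first segment, each of $P$, $R$ and $U'$ is a uniform subset of $[N]\setminus U$. Also $|P|,|R|\ge N/2$ and $|U'|=\omega N\le N/4$. By Lemma 1 and (3), the first term has second moment at most $16\Lambda e_{i-1}/N$. The second term has second moment at most $8\omega\Lambda e_{i-1}/N\le2\Lambda e_{i-1}/N$. Conditioning instead on the second segment gives the same bound for the third term. Therefore

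$$\mathbb E\|\zeta\|^2\le60\,\Lambda e_{i-1}/N.\tag{9}$$

For every $v$, we have $\phi(v)-\phi(u)=D(v,u)+\langle\zeta,v-u\rangle$. Strong convexity of $H_R$ gives

$$|\langle\zeta,v-u\rangle|\le\|\zeta\|^2/\lambda+\tfrac12D(v,u).$$

Since $R$ is uniform among the unread indices, $\mathbb ED(x,u)=e_{i-1}$ and $\mathbb ED(x^+,u)=e_i$, where $x^+$ is the output of $\mathrm{SOLVE}_i$. In addition, $\frac12\mathbb E\|x-u\|^2\le e_{i-1}/\lambda$.

Now apply Lemma 2, conditionally on both segments, with $A=1/\lambda$ and $z=x$. After taking expectations,

$$A^+\Big(\frac{e_i}2-\frac{\mathbb E\|\zeta\|^2}\lambda\Big)\le\frac1\lambda\Big(\frac52e_{i-1}+\frac{\mathbb E\|\zeta\|^2}\lambda\Big).$$

By (9) and $\lambda A^+\ge1$, it follows that

$$e_i\le\Big(\frac5{\lambda a_k}+\frac{240\kappa}N\Big)e_{i-1}.$$

Since $(1-1/k)^k\ge\frac13$ for $k\ge6$, we have $\lambda a_k\ge2^k/(3\sqrt{32\kappa})\ge10\cdot2^d$. The factor above is thus at most $2^{-d}$. The claim follows from $e_0\le\frac\Lambda2\|y-u\|^2$ and the lower bound on $\Delta_j$. ∎

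## V. Convergence Analysis of RELAY-VR

Throughout this section, Assumptions 1–3 hold and $m\ge\tau n$. Until the proof of Theorem 1, we also assume $N\ge2\Theta^2$. Then $\mu\le\lambda\le L$, and

$$\kappa\le N/\Theta^2,\qquad \kappa\le2Q,\qquad q^{-2}\le2Q.\tag{10}$$

### A. Survival of a candidate

Every nonempty proper set of nodes has an outgoing edge within any $\tau$ consecutive rounds. Hence an item forwarded by all its holders reaches at least $\min\{n,i+1\}$ nodes in $i\tau$ rounds. In particular, agreements and passes succeed whenever a candidate exists.

**Lemma 3.** *A stage with $b\le N$ lasts at most $9Jm\sqrt{b/N}$ rounds. If it starts with a candidate, then it ends with a candidate. Every batch formed in it has the same size, which is at least $b$ and depends only on $b$.*

*Proof.* Let $\beta=\sqrt{b/N}$. Since $m\ge\tau n$, we have $m\beta\ge\sqrt{\tau b}$. If $b\le\tau$, the stage lasts $2b\le2m\beta$ rounds and the claims are immediate.

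Otherwise $\tau\le m\beta$, and a phase lasts $2w+2r\tau\le5m\beta+4\tau\le9m\beta$ rounds. A batch has size $rw\ge N\beta^2=b$.

Consider the request with the smallest identifier. Every node that hears it follows it until the end of the stage. Let $S_i$ be its set of followers at the start of phase $i$, and let $S_{J+1}$ be this set at the end of the stage. Since $|S_1|=1$ and $|S_{J+1}|\le n<2^J$, some phase $i$ has $|S_{i+1}|\le2|S_i|$.

In that phase, each node of $S_i$ produces a packet. Packets travel with their request, so each of them reaches at least $\min\{n,2r\}$ nodes, all of which lie in $S_{i+1}$. By averaging, some node holds at least $\min\{n/2,r\}$ packets. Since the number of packets is an integer and $r\le\lceil n/2\rceil$, that node completes. ∎

**Lemma 4.** *An outer iteration lasts at most $5\cdot2^dm$ rounds. Its agreed result, before rounding, is the output of $\mathrm{SOLVE}_d$ on the contents of a list of at most $N/2$ distinct reserve positions. This list does not depend on the placement or on the shifts $u_s$.*

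*Proof.* A run of $\mathrm{SOLVE}_d$ makes $2^d-1$ passes and $2^d-1$ calls to $\mathrm{STEP}_k$. By (1), (10) and $2^k\le340\cdot2^d\sqrt\kappa$, the sum over all its stages satisfies

$$9Jm\sum\sqrt{b/N}\le3060\,J\,4^dk^2m\sqrt{\kappa/N}\le\rho m .$$

In particular, every $b$ is at most $N$. By Lemma 3, a candidate always exists, and the stages take at most $\rho m$ rounds in total. A node spends two rounds on each position, so it takes at most $\rho m/2$ positions. Thus no reserve is exhausted, and at most $N/2$ positions are taken overall.

A pass takes at most $2m+2\tau n\le4m$ rounds, and the final agreement takes at most $m$. This proves the time bound, even if each pass is allowed $5m$ rounds.

Trace the agreed state back through the states from which it was computed. The positions read along this chain are distinct, because no node takes a position twice. Every choice in the protocol depends only on identifiers, packet counts and timing. The list is therefore determined by the graph sequence and the parameters. ∎

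By Assumptions 2 and 3, the contents of this list form a uniformly random sequence of distinct indices. Also $\Theta^2\ge480\cdot2^d$. Hence Proposition 1 applies in every outer iteration, for any center that is independent of the placement.

### B. Reusing the shuffle

The *ideal run* of Algorithm 4 replaces $\mathrm{SOLVE}_d$ by the exact map $\operatorname{prox}$ and uses the same shifts $u_s$. We mark its iterates with tildes. They are independent of the placement.

**Lemma 5.** *Each of $\tilde x^s$, $\tilde y^s$ and $\tilde z^s$ has mean squared distance at most $2\Gamma_s^2/q^2$ from $x^*$.*

*Proof.* We omit the tildes. The Moreau envelope $M(y)=\min_x\{F(x)+\frac\lambda2\|x-y\|^2\}$ is $\lambda$-smooth and $\nu$-strongly convex, with $\nu=q^2\lambda$. Its minimizer is $x^*$, and $\nabla M(y)=\lambda(y-\operatorname{prox}(y))$. Put

$$\Phi_s=M(x^s)-M(x^*)+\tfrac\nu2\|z^s-x^*\|^2,\qquad G=\nabla M(y^s).$$

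First consider a step without rounding. Then $M(x^{s+1})\le M(y^s)-\|G\|^2/(2\lambda)$. Using $q(z^s-y^s)=y^s-x^s$ and convexity of the squared norm,

$$\begin{aligned}\tfrac\nu2\|z^{s+1}-x^*\|^2\le{}&(1-q)\tfrac\nu2\|z^s-x^*\|^2+q\tfrac\nu2\|y^s-x^*\|^2+\tfrac1{2\lambda}\|G\|^2\\&+\langle G,(1-q)(x^s-y^s)+q(x^*-y^s)\rangle .\end{aligned}$$

Add the two inequalities, and use convexity of $M$ toward $x^s$ and strong convexity toward $x^*$. This gives $\Phi_{s+1}\le(1-q)\Phi_s$.

Rounding adds an error $e$ to $x^{s+1}$ and $e/q$ to $z^{s+1}$. Given the past, $e$ is uniform on a centered cube of side $\eta_s$. It has mean zero, and $\mathbb E\|e\|^2=p\eta_s^2/12=q\Gamma_s^2/2$. Consequently,

$$\mathbb E\Phi_{s+1}\le(1-q)\mathbb E\Phi_s+\lambda q\Gamma_s^2/2 .$$

Since $\|x^0-x^*\|\le\Gamma_0$, we have $\Phi_0\le\lambda\Gamma_0^2$. Induction gives $\mathbb E\Phi_s\le\lambda\Gamma_s^2$, which proves the claim for $x^s$ and $z^s$. The point $y^s$ is a convex combination of these two. ∎

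### C. Proof of Theorem 1

If $N<2\Theta^2$, Nesterov's method needs $O(\sqrt Q\,\chi)$ passes of $O(m)$ rounds each. Since $\sqrt Q\le\sqrt2\,\Theta\sqrt{Q/N}$, it meets the bound (11) below. Assume now that $N\ge2\Theta^2$.

*Accuracy.* Two fixed points $v,v'$ are rounded differently in iteration $s$ with probability at most $\|v-v'\|_1/\eta_s\le\sqrt p\,\|v-v'\|/\eta_s$. Take $v=\mathrm{SOLVE}_d(\tilde y^s)$, run on the stream of iteration $s$, and $v'=\operatorname{prox}(\tilde y^s)$. Both are independent of $u_s$.

Smoothness of $M$ gives $\|y-\operatorname{prox}(y)\|\le\|y-x^*\|$. By Proposition 1 and Lemma 5, the two roundings therefore differ with probability at most $p\sqrt{\kappa/(3q^3)}\,2^{-d^2/2}$. By (10) and $K\le3\chi/q$, the sum of these probabilities over $s<K$ is at most

$$6\chi pQ^2\,2^{-d^2/2}\le\delta/2 .$$

If none of these events occurs, then the actual and ideal runs coincide, by induction on $s$.

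Since $\Gamma_0\le Q\|x^0-x^*\|$, Lemma 5 also gives

$$\mathbb E\|\tilde x^K-x^*\|^2\le4Q^3e^{-\chi}\|x^0-x^*\|^2=\tfrac12\epsilon\delta\,\|x^0-x^*\|^2 .$$

By Markov's inequality, $\tilde x^K$ fails to be $\epsilon$-optimal with probability at most $\delta/2$. This proves the accuracy claim.

*Number of rounds.* We have $q^{-1}\le\sqrt2\,(1+\Theta\sqrt{Q/N})$. By Lemma 4, the total number of rounds is

$$O\big(2^d\chi\,m\,(1+\Theta\sqrt{Q/N})\big).\tag{11}$$

Here $d=O(\sqrt{\log Z})$, $\chi=O(\log\frac1\epsilon\cdot\log Z)$ and $\rho\Theta\le2^{O(d)}(\log N)^3$. Substituting $m=N/n$ gives the stated bound.

*Message size.* A state contains $O(k+d)=O(\log(NZ))$ vectors. A message contains one state, at most $n$ packets or shares, and possibly a shift.

If the graphs are known, the chain of states in Lemma 4 can be computed in advance, and only that chain is executed. Its packets can then be summed on their way to the completing node. To do so, consider all pairs (node, round) from which the completing node can be reached in time. Fix one next hop for each such pair, and forward only the accumulated sum along it. The shares of a pass are summed at node 1 in the same way, and the result is flooded. Such a pass takes at most $5m$ rounds, as allowed in Lemma 4. Each message now contains one state and $O(1)$ further vectors. ∎

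## VI. Proof of Theorem 2

In both parts, $x^0=0$. Each round divisible by $\tau$ carries a directed ring on all nodes, and the other rounds carry no edges.

### A. Necessity of the threshold

Let $f_j(x)=\frac\mu2\|x\|^2$ for $j\ge2$, and let $f_1(x)=\frac\mu2\|x\|^2\mp N\mu x_1$. Then $x^*=\pm(1,0,\dots,0)$. The predecessor of the node holding $f_1$ is $n-1$ hops downstream of it. For $T\le\tau(n-2)$, its output does not depend on the sign. That output cannot be within $\frac14$ of both minimizers. Hence the algorithm fails with probability at least $\frac12$ for one of the two signs.

### B. Necessity of independence

We use a randomly rotated chain, in the style of [4], [22], and a network adapted to it. In this subsection, put

$$s=\lfloor n/4\rfloor,\qquad K=\big\lfloor\tfrac1{17}\sqrt{Qs/N}\big\rfloor,\qquad h=\big\lceil\log_{3/2}(8n\sqrt Q)\big\rceil .$$

If $K<h$, then $\sqrt{Q/m}=O(\log(nQ))$, and part 1 gives the claim for small $c$. Otherwise, it suffices to treat $T=\tau\lfloor n/2\rfloor\lfloor K/h\rfloor$.

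*The instance.* Let $v_1,\dots,v_{2K}$ be uniformly random orthonormal vectors, and read $\langle v_0,x\rangle$ as $1$. With $\gamma=1/(8K)$, *link $i$* is the constraint

$$\langle v_{i-1},x\rangle-\langle v_i,x\rangle\le\gamma .$$

Split $[N]$ into two halves of size at least $\lfloor N/2\rfloor$. Independently for each $i\le2K$, draw a uniform $s$-subset $E_i$ of the half given by the parity of $i$. Let $C_j$ be the set of points with $\|x\|^2\le2K$ that satisfy every link $i$ with $j\in E_i$. Define

$$f_j(x)=\tfrac{L-\mu}2\operatorname{dist}(x,C_j)^2+\tfrac\mu2\|x\|^2 .$$

Assumption 1 holds. The point $\sum_iv_i$ lies in every $C_j$, so $F(x^*)\le\mu K$ and $\|x^*\|^2\le2K$.

Suppose that $\langle v_i,x\rangle\le\frac12$ for some $i$. The violations of the links then sum to at least $\frac14$, so their squares sum to at least $1/(32K)$. By parity, the links of one component have orthogonal normals, each of squared length at most 2. Hence

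$$F(x)\ge\frac L4\cdot\frac s{2N}\cdot\frac1{32K}>\mu K .$$

It follows that

$$\langle v_i,x^*\rangle>\tfrac12\qquad\text{for all }i\le2K.\tag{12}$$

*The network.* A node *holds* link $i$ if it stores a component in $E_i$. Given the placement, a node holds each link independently, with probability at most $ms/\lfloor N/2\rfloor\le\frac23$. With probability at least $1-2Kn(2/3)^h\ge\frac34$, no node holds $h$ consecutive links. Call this event $\mathcal E$.

Give each node a counter, initially 1. In each round, the counter first increases by one if the node holds the link with that number. It is then replaced by the maximum of the counters of the node and its in-neighbors.

Divide time into periods of $\tau\lfloor n/2\rfloor$ rounds. Suppose that all counters are at most $t$ at the start of a period. Let $t_u$ be the first index $i\ge t$ such that node $u$ does not hold link $i$, and let $t'=\max_ut_u$. During the period, order the ring as follows:

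1. the holders of link $t'$ that do not hold link $t$;
2. the holders of link $t$, in nondecreasing order of $t_u$;
3. the remaining nodes, called the buffer, of which there are at least $n-2s\ge n/2$.

We claim that after $a\le\lfloor n/2\rfloor$ activations of the ring, the first $a$ buffer nodes have counters at most $t'$, and every other node $u$ has counter at most $t_u$. No node holds the link whose number equals its bound, so local increases preserve these bounds. At each activation, the old bound of a node's predecessor is at most the new bound of that node, so communication preserves them too.

On $\mathcal E$, we have $t'\le t+h$. All counters are therefore at most $K+1$ through round $T$.

*What the nodes can learn.* Condition on the placement, the sets $E_i$ and the algorithm's coins, and assume $\mathcal E$. The graphs and counters are then fixed. Consider a modified oracle that answers a node with counter $t$ after deleting all links $i>t$ from $C_j$. By induction, the view of a node with counter $t$ then depends only on $v_1,\dots,v_{t-1}$.

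For a query to component $j$ at counter $t$, put $\hat t=t+1$ if $j\in E_t$, and $\hat t=t$ otherwise. In both cases $j\notin E_{\hat t}$, in the first case by parity. The projection $w$ of the query onto the modified set depends only on $v_1,\dots,v_{\hat t-1}$, and $\|w\|^2\le2K$. The deleted links involve only vectors $v_i$ with $i\ge\hat t$.

Given $v_1,\dots,v_{\hat t-1}$, each such $v_i$ is uniform on the unit sphere of their orthogonal complement. Hence

$$\mathbb P\big(|\langle v_i,w\rangle|>\gamma/2\big)\le\frac{8K}{\gamma^2(p-2K)} .$$

The same bound holds, for $i>K$, with $w$ replaced by the projection $\hat x$ of node 1's output onto the ball $\|x\|^2\le2K$. There are at most $2K(nT+1)$ such events. For a sufficiently large polynomial $p$, with probability at least $\frac34$ none of them occurs.

In that case every $w$ satisfies the deleted links, so it is also the projection onto $C_j$. The true and modified oracles then return the same values and gradients, and the two runs coincide. By (12) and $\gamma/2\le\frac1{16}$,

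$$\|\hat x-x^*\|^2\ge K\big(\tfrac7{16}\big)^2>\tfrac1{16}\|x^*\|^2 .$$

Projection onto the ball does not increase the distance to $x^*$, so the output of node 1 is not $\frac1{16}$-optimal. This happens with probability at least $\frac12$ overall. By averaging, the same is true for some fixed choice of the $v_i$ and $E_i$. ∎

## VII. Conclusions

For convex components shuffled independently of the network, $\tau n$ samples per node give a linear speedup, up to a subpolynomial factor, at every condition number. This holds over every directed network whose graphs are jointly strongly connected in each window of $\tau$ rounds. The order of the threshold and the independence assumption are both necessary.

The result concerns complexity: the constants are large, and we have not tested the method numerically. It remains open whether the subpolynomial factor can be made polylogarithmic, whether short messages suffice when the graphs are unknown, and whether the same threshold holds for nonconvex components.

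## References

[1] R. Xin, U. A. Khan, S. Kar, "Variance-reduced decentralized stochastic optimization with accelerated convergence," arXiv:1912.04230.

[2] R. Johnson, T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[3] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," JMLR, 2018.

[4] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003.

[5] H. Hendrikx, F. Bach, L. Massoulié, "An optimal algorithm for decentralized finite sum optimization," arXiv:2005.10675.

[6] H. Li, Z. Lin, Y. Fang, "Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization," arXiv:2009.04373.

[7] Y. Liu, L. Chen, L. Luo, "Decentralized convex finite-sum optimization with better dependence on condition numbers," ICML, 2024.

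[8] D. Metelev et al., "Decentralized finite-sum optimization over time-varying networks," arXiv:2402.02490.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[10] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," NeurIPS, 2021.

[11] J. D. Lee, Q. Lin, T. Ma, T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595.

[12] O. Shamir, "Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization," arXiv:1603.00570.

[13] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

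[14] G. Lan, "Gradient sliding for composite optimization," Mathematical Programming, 2016.

[15] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," The Econometrics Journal, 2018.

[16] O. Güler, "New proximal point algorithms for convex minimization," SIAM Journal on Optimization, 1992.

[17] M. Saks, S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," Journal of Computer and System Sciences, 1999.

[18] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, "Reproducibility in learning," STOC, 2022.

[19] F. Kuhn, N. Lynch, R. Oshman, "Distributed computation in dynamic networks," STOC, 2010.

[20] B. Awerbuch, "Complexity of network synchronization," Journal of the ACM, 1985.

[21] A. Nedić, A. Olshevsky, "Distributed optimization over time-varying directed graphs," IEEE Transactions on Automatic Control, 2015.

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
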